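# An Elementary Approach to Envelope Theorems under Mangasarian-Fromovitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the directional envelope theorem of Morand, Reffett and Tarafdar. The theorem concerns finite dimensional programs with $C^1$ data whose feasible sets are nonempty and uniformly compact near a given parameter. It states that if every optimal solution satisfies the strict Mangasarian-Fromovitz condition, then the directional derivative of the value function exists, and is the maximum over optimal solutions of the derivative of the Lagrangian in the parameter. The proof rests on one mean value inequality, obtained by maximizing a penalized objective over a ball times an interval. It uses no implicit function theorem, metric regularity, duality theorem or multiplier rule. Together with the basic rules for Clarke gradients, the same argument gives differential bounds and the Clarke envelope for locally Lipschitz objectives under the ordinary Mangasarian-Fromovitz condition.

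# 1 Introduction

When the feasible set of a program does not depend on the parameter, the envelope theorem has a simple proof, due to Danskin [7]. The old optimal choice is still available at the new parameter, which bounds the change in value from below. The new optimal choice was already available at the old parameter, which bounds the change from above. When the constraints move with the parameter, both comparisons fail, since a choice that is feasible at one parameter need not be feasible at the other. In a nonconvex program, there is in general no saddle point to replace them.

Morand, Reffett and Tarafdar [13] study envelope theorems for such programs. Their main result ([13], Theorem 9) is the following.[^1] Suppose that the objective and constraints are $C^1$, that the feasible sets are nonempty and uniformly compact near $s$, and that the Strict Mangasarian-Fromovitz Constraint Qualification (SMFCQ) holds at each point of the solution set $A^*(s)$. Then, in every direction $x$, the value function satisfies

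$$V'(s;x)=\max_{a^*\in A^*(s)}L_2(a^*,s,\sigma(a^*))\cdot x,$$

where $L_2$ is the gradient of the Lagrangian in the parameter and $\sigma(a^*)$ is the multiplier at $a^*$. Optimal solutions need not be unique or interior, and the gradients of the binding constraints may be linearly dependent.

In this paper, we prove this theorem from compactness and elementary calculus. The idea has an economic reading. Let the agent violate the constraints against a heavy fine, and let her move the parameter a short distance in the direction $x$ at a price $c$ per unit. If the whole move is worth less than it costs, she stops before the end. Where she stops, the marginal benefit of moving is at most $c$. That marginal benefit is $L_2\cdot x$, with the marginal fines serving as multipliers. Applying this observation once forward and once backward restores both of Danskin's comparisons.

[^1]: Numbered statements of [13] are those of the February 2013 draft.

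# 2 Existing Literature

The envelope formula above belongs to a line of work begun by Gauvin and Tolle [9] and Gauvin and Dubeau [8], who bound the Dini derivatives of the value function under the Mangasarian-Fromovitz Constraint Qualification (MFCQ). Their bounds meet when multipliers are unique, and Kyparisis [10] shows that uniqueness is equivalent to SMFCQ. The proof in [13] assembles three quoted results: Dini bounds from a companion paper, the theorem of Kyparisis, and a result in [8] for the attainment of the maximum. See [14] for further Lipschitz extensions, and Milgrom and Segal [12] for arbitrary choice sets and convex programs.

The work lies in the Dini bounds, and there are two established routes to them. The first linearizes the program, passes to multipliers by linear programming duality, and corrects the linearized solutions so that they become feasible. The correction is made with the implicit function theorem in [8] and [9], and with Robinson's stability theorem [15] in Bonnans and Shapiro ([4], Theorem 4.26). Bai and Ye [1] follow this route under weaker, directional, stability conditions. The second route, taken by Rockafellar [16] and Clarke ([5], Section 6.5), identifies proximal subgradients of the value function with multipliers. It avoids the correction step, but relies on the subdifferential theory of semicontinuous functions to recover difference quotients.

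Our proof needs neither apparatus. We do not linearize the program or correct infeasible points, and we need no prior result on the continuity of the value function. The lower bound, the upper bound and the attainment of the maximum all come from Lemma 4.

The devices we use are borrowed. The quadratic penalty with a localizing term, and the normalization of the resulting multipliers, come from McShane's proof of the multiplier rule [11]. See Bertsekas and Ozdaglar [3] for developments of that method, and Bertsekas [2] for related sensitivity properties of multipliers. Treating the parameter as a choice variable is familiar from [5] and [16]. Subtracting a linear function and maximizing along a segment is the usual proof of the mean value theorem, with nonsmooth versions in Zagrodny [17] and Clarke and Ledyaev [6]. Proposition 3 below is a standard computation, which includes the easy half of Kyparisis' theorem. What we contribute is the combination of these devices in a single maximization, which we have not seen used to prove this theorem. We claim no novelty for the envelope formulas.

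Section 3 sets up the program and its constraint qualifications. Sections 4.1 and 4.2 prove the main theorem. Sections 4.3 and 4.4, on which that proof does not depend, treat Lipschitz objectives and $C^1$ envelopes. The appendix states the facts about Clarke gradients used in those last two sections.

# 3 Parameterized Optimization Problems

Let $A\subset\mathbf{R}^n$ and $S\subset\mathbf{R}^m$ be open, and let $f$, $g$ and $h$ map $A\times S$ into $\mathbf{R}$, $\mathbf{R}^p$ and $\mathbf{R}^q$, respectively. We study the program

$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A\mid g(a,s)\le 0,\ h(a,s)=0\},\tag{3.0.1}$$

and write $A^*(s)$ for its set of optimal solutions. The open set $A\times S$ plays the role of the domain of the differential extensions in [13]. Boundary restrictions such as $a\ge0$ are listed among the constraints, and may bind.[^2] We fix $s\in S$ and assume:

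*Assumption 1: The objective $f$ is locally Lipschitz, and the constraints $g$ and $h$ are $C^1$, on $A\times S$.*

*Assumption 2: $D$ is nonempty and uniformly compact near $s$. That is, there is a compact set $C\subset A$ with $\emptyset\neq D(s')\subset C$ for all $s'$ near $s$.*

Shrinking $S$, we may suppose that Assumption 2 holds for all $s'\in S$. Then $V$ is finite and each $A^*(s')$ is nonempty and compact. Moreover, if $s_k\to s$ and $a_k\in D(s_k)$, a subsequence of $\{a_k\}$ converges to a point of $D(s)$. We do not need the continuity of $D$ or the convexity of $A$ and $S$, which are assumed in [13].

Put $G=(g,h)$. For $\sigma=(\lambda,\mu)\in\mathbf{R}^p\times\mathbf{R}^q$, the Lagrangian is

$$L(a,s,\sigma)=f(a,s)-\sigma^TG(a,s).$$

The subscripts 1 and 2 on a function denote derivatives in $a$ and in $s$. For $a\in D(s)$, let $I=\{i\mid g^i(a,s)=0\}$, and define the closed cone

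$$\Omega(a)=\{(\lambda,\mu)\mid\lambda\ge0,\ \lambda_i=0\text{ for }i\notin I\}.$$

When $f$ is $C^1$, the set of Karush-Kuhn-Tucker multipliers at $a$ is

$$K(a,s)=\{\sigma\in\Omega(a)\mid L_1(a,s,\sigma)=0\}.$$

In the rest of this section, all gradients are evaluated at $(a,s)$.

**Definition 1** *MFCQ holds at $a\in D(s)$ if the vectors $h_1^j$, $j=1,\dots,q$, are linearly independent, and some $y\in\mathbf{R}^n$ orthogonal to all of them has $g_1^i\cdot y<0$ for every $i\in I$.*

**Definition 2** *Let $f$ be $C^1$. SMFCQ holds at $a\in D(s)$ if there is a multiplier $\sigma=(\lambda,\mu)\in K(a,s)$ such that, with $I_b=\{i\in I\mid\lambda_i>0\}$ and $I_s=\{i\in I\mid\lambda_i=0\}$:*

*(i) the vectors $g_1^i$, $i\in I_b$, and $h_1^j$, $j=1,\dots,q$, are linearly independent;*

*(ii) some $y\in\mathbf{R}^n$ orthogonal to all the vectors in (i) has $g_1^i\cdot y<0$ for every $i\in I_s$.*

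These conditions enter our proofs only through the following proposition.

**Proposition 3** *If MFCQ or SMFCQ holds at $a\in D(s)$, then*

$$u\in\Omega(a)\ \text{ and }\ u^TG_1(a,s)=0\quad\Longrightarrow\quad u=0.\tag{3.0.2}$$

*Under SMFCQ, in addition, $K(a,s)$ is a singleton.*

**Proof.** Let SMFCQ hold with multiplier $\sigma$. Suppose that $u^TG_1=0$, that $u_i=0$ for each slack inequality constraint, and that $u_i\ge0$ for $i\in I_s$. Then

$$0=u^TG_1y=\sum_{i\in I_s}u_i\,(g_1^i\cdot y),$$

so $u_i=0$ on $I_s$, and linear independence gives $u=0$. This applies to any $u$ as in (3.0.2), and to $u=\sigma'-\sigma$ for any $\sigma'\in K(a,s)$. Under MFCQ, the same computation with $I$ in place of $I_s$ gives (3.0.2). ■

# 4 Differentiability of the Value Function

## 4.1 A Mean Value Inequality

Our basic lemma says that if the value grows at a rate less than $c$ along short segments near $s$, then the Lagrangian grows at a rate at most $c$ for some multiplier.

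**Lemma 4** *Under Assumptions 1 and 2, let $f$ be $C^1$, and let (3.0.2) hold at $a^*\in A^*(s)$. Let $(a_k,s_k)\to(a^*,s)$ with $a_k\in D(s_k)$, let $t_k\to0^+$ and $x_k\to x$, and let $c\in\mathbf{R}$. If*

$$V(s_k+t_kx_k)<f(a_k,s_k)+ct_k\tag{4.1.1}$$

*for all large $k$, then $L_2(a^*,s,\sigma)\cdot x\le c$ for some $\sigma\in K(a^*,s)$.*

**Proof.** Let $R=(g^+,h)$, where $g^+$ is the componentwise positive part of $g$, and let $P=\frac12|R|^2$. The function $P$ vanishes exactly at feasible points, and it is $C^1$ with $\nabla P=R^T\nabla G$.

Let $B\subset A$ be a closed ball centered at $a^*$. Consider $k$ so large that (4.1.1) holds, $a_k\in B$, and the segment from $s_k$ to $s_k+t_kx_k$ lies in $S$. On $B\times[0,t_k]$ define

$$F_k(a,t)=f(a,s_k+tx_k)-\rho_kP(a,s_k+tx_k)-ct-|a-a_k|^2,$$

with $\rho_k\ge k$ to be chosen. Note that $F_k(a_k,0)=f(a_k,s_k)$.

*Step 1: for $\rho_k$ large, $F_k$ is not maximized at $t=t_k$.* The set

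$$\{a\in B\mid f(a,s_k+t_kx_k)-ct_k\ge f(a_k,s_k)\}$$

is compact, and by (4.1.1) it contains no point of $D(s_k+t_kx_k)$. So $P(\cdot,s_k+t_kx_k)$ is bounded away from zero on it. We can therefore fix $\rho_k\ge k$ so large that $F_k(a,t_k)<f(a_k,s_k)$ on this set. On the rest of $B$, the same inequality is automatic. Let $(b_k,\tau_k)$ maximize $F_k$ on $B\times[0,t_k]$, and put $z_k=(b_k,s_k+\tau_kx_k)$. Then $\tau_k<t_k$.

*Step 2: the maximizers approach $a^*$.* Pass to a subsequence with $b_k\to b$, so that $z_k\to(b,s)$. The inequality $F_k(b_k,\tau_k)\ge F_k(a_k,0)$ reads

$$\rho_kP(z_k)+|b_k-a_k|^2\le f(z_k)-f(a_k,s_k)-c\tau_k,$$

and its right side tends to $f(b,s)-V(s)$. Since $\rho_k\to\infty$, we get $P(b,s)=0$, that is, $b\in D(s)$. Hence $|b-a^*|^2\le f(b,s)-V(s)\le0$, and $b=a^*$.

*Step 3: first order conditions.* For large $k$, the point $b_k$ is interior to $B$, so the gradient of $F_k$ in $a$ vanishes at $(b_k,\tau_k)$. As $\tau_k<t_k$, the derivative in $t$ is nonpositive there. With $\sigma_k=\rho_kR(z_k)$, these conditions are

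$$L_1(z_k,\sigma_k)=2(b_k-a_k),\qquad L_2(z_k,\sigma_k)\cdot x_k\le c.\tag{4.1.2}$$

For large $k$ we have $\sigma_k\in\Omega(a^*)$, because a constraint that is slack at $(a^*,s)$ is slack at $z_k$. By the equation in (4.1.2), the vectors $\sigma_k^TG_1(z_k)$ are bounded. If $|\sigma_k|\to\infty$, any limit point of $\sigma_k/|\sigma_k|$ would thus violate (3.0.2). So a subsequence of $\{\sigma_k\}$ converges to some $\sigma\in\Omega(a^*)$. Taking limits in (4.1.2) gives $L_1(a^*,s,\sigma)=0$ and $L_2(a^*,s,\sigma)\cdot x\le c$. ■

## 4.2 Directional Differentiability

We can now prove Theorem 9 of [13]. At no extra cost, we let the direction vary in the limit.

**Theorem 5** *Under Assumptions 1 and 2, let $f$ be $C^1$ and let SMFCQ hold at every $a^*\in A^*(s)$. Then each $a^*\in A^*(s)$ has a unique multiplier $\sigma(a^*)$, and for every $x\in\mathbf{R}^m$,*

$$V'(s;x)=\lim_{\substack{t\to0^+\\x'\to x}}\frac{V(s+tx')-V(s)}{t}=\max_{a^*\in A^*(s)}L_2(a^*,s,\sigma(a^*))\cdot x,$$

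*where $L_2=f_2-\lambda^Tg_2-\mu^Th_2$, and the maximum is attained.*

**Proof.** By Proposition 3, the multipliers are unique and Lemma 4 applies at every $a^*\in A^*(s)$. Write $\ell(a^*)=L_2(a^*,s,\sigma(a^*))\cdot x$. Take any $t_k\to0^+$ and $x_k\to x$ along which

$$\frac{V(s+t_kx_k)-V(s)}{t_k}\to\Delta\in[-\infty,+\infty].$$

It suffices to show that $\ell(a^*)\le\Delta$ for every $a^*\in A^*(s)$, and that $\ell(a^*)\ge\Delta$ for some $a^*\in A^*(s)$.

*Forward.* Let $a^*\in A^*(s)$ and $c>\Delta$. For large $k$,

$$V(s+t_kx_k)<f(a^*,s)+ct_k.$$

Lemma 4, with $(a_k,s_k)=(a^*,s)$, gives $\ell(a^*)\le c$. Hence $\ell(a^*)\le\Delta$. In particular, $\Delta>-\infty$.

*Backward.* Put $s_k=s+t_kx_k$, choose $a_k\in A^*(s_k)$, and pass to a subsequence with $a_k\to a^*\in D(s)$. Since $\Delta>-\infty$, we have $f(a^*,s)=\lim V(s_k)\ge V(s)$, so $a^*\in A^*(s)$. Let $c<\Delta$. For large $k$,

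$$V(s_k-t_kx_k)=V(s)<f(a_k,s_k)-ct_k.$$

Lemma 4, with $-x_k$ and $-c$ in place of $x_k$ and $c$, gives $\ell(a^*)\ge c$. Hence $\ell(a^*)\ge\Delta$. ■

## 4.3 Differential Bounds for Lipschitz Objectives

The differentiability of $f$ entered Lemma 4 only in Step 3, so the argument extends easily to locally Lipschitz objectives. Let $\partial f$ be the Clarke gradient of $f$ in $(a,s)$ jointly. For $a^*\in A^*(s)$, define

$$M(a^*)=\{\xi\in\mathbf{R}^m\mid(0,\xi)=\zeta-\sigma^T\nabla G(a^*,s)\text{ for some }\zeta\in\partial f(a^*,s),\ \sigma\in\Omega(a^*)\},$$

and let $M$ be the union of these sets. When $f$ is $C^1$, $M(a^*)$ consists of the vectors $L_2(a^*,s,\sigma)$ with $\sigma\in K(a^*,s)$.

**Theorem 6** *Under Assumptions 1 and 2, let (3.0.2) hold at every $a^*\in A^*(s)$, as it does under MFCQ. Then the sets $M(a^*)$ and $M$ are nonempty and compact, $V$ is Lipschitz near $s$, and for every $x\in\mathbf{R}^m$,*

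$$\sup_{a^*\in A^*(s)}\ \min_{\xi\in M(a^*)}\xi\cdot x\le D_+V(s;x)\le D^+V(s;x)\le V^o(s;x)\le\max_{\xi\in M}\xi\cdot x.$$

*Consequently, $\partial V(s)\subset\operatorname{co}M$.*

**Proof.** First, Lemma 4 remains true with the conclusion that $\xi\cdot x\le c$ for some $\xi\in M(a^*)$. Steps 1 and 2 are unchanged. In Step 3, apply (A2) of the appendix with $T(a,t)=(a,s_k+tx_k)$ and $Q=B\times[0,t_k]$. This gives (4.1.2) with $\nabla f(z_k)$ replaced by some $\zeta_k\in\partial f(z_k)$. By (A1), a subsequence of $\{\zeta_k\}$ converges to a point of $\partial f(a^*,s)$, and Step 3 concludes as before.

Taking $(a_k,s_k)=(a^*,s)$, $x_k=0$ and $c=1$ in this lemma shows that $M(a^*)\ne\emptyset$. For compactness, let $\xi_k\in M(a_k)$, with associated vectors $\zeta_k$ and $\sigma_k$. We may suppose that $a_k\to a^*\in A^*(s)$. Then $\sigma_k\in\Omega(a^*)$ for large $k$, and $\sigma_k^TG_1(a_k,s)$ is bounded, since it is the first block of $\zeta_k$. As in Step 3, $(\zeta_k,\sigma_k)$ has a convergent subsequence, along which $\xi_k$ tends to a point of $M(a^*)$. So $M$ and each $M(a^*)$ are compact.

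The forward argument of Theorem 5 now gives

$$\liminf_k\frac{V(s+t_kx_k)-V(s)}{t_k}\ge\min_{\xi\in M(a^*)}\xi\cdot x$$

whenever $a^*\in A^*(s)$, $t_k\to0^+$ and $x_k\to x$. This is the lower bound. By compactness of the unit sphere of directions, it also shows that $V$ is lower semicontinuous at $s$.

For the backward argument, let $r_k\to s$, $t_k\to0^+$ and $x_k\to x$. Put $s_k=r_k+t_kx_k$, and suppose that $(V(s_k)-V(r_k))/t_k\to\Delta\in[-\infty,+\infty]$. Along a subsequence, points $a_k\in A^*(s_k)$ converge to some $a^*\in D(s)$, which is optimal by lower semicontinuity. For $c<\Delta$ and large $k$, we have $V(s_k-t_kx_k)<f(a_k,s_k)-ct_k$. The lemma then gives $\xi\cdot x\ge c$ for some $\xi\in M(a^*)$. Therefore

$$\Delta\le\max_{\xi\in M}\xi\cdot x.\tag{4.3.1}$$

If $V$ were not Lipschitz near $s$, there would be such sequences with $|x_k|=1$ and $\Delta=+\infty$, contrary to (4.3.1). Taking $x_k=x$ in (4.3.1) gives the bound on $V^o(s;x)$, and the middle inequalities hold by definition. Finally, by (A1), the bound on $V^o(s;\cdot)$ compares the support functions of the compact convex sets $\partial V(s)$ and $\operatorname{co}M$, which yields the inclusion. ■

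Theorem 6 implies the two-sided Dini bounds of [13], Lemma 6, and the Clarke envelope of [13], Theorem 7, read with two conventions. The partial gradients $\partial_af$ and $\partial_sf$ there are taken to be the projections of $\partial f$. The Clarke envelope is taken with the convex hull, which appears in its proof in [13] but not in its statement. The next example shows why we adopt these conventions.

**Example:** Let the constraints be $-1\le a\le1$, and let $s=0$. If $f=\min\{a^+,s^+\}-a^2$, then $A^*(0)=\{0\}$ and $f(0,\cdot)$ vanishes identically. Yet $V(s)=s-s^2$ for small $s>0$, so the gradient of the section $f(0,\cdot)$ does not bound $V'(0;1)=1$. If instead $f=a^2+as$, then $V(s)=1+|s|$. Here $M=\{-1,1\}$, while $\partial V(0)=[-1,1]$.

## 4.4 Generalized Gradients and $C^1$ Envelopes

Combining the two theorems gives the exact Clarke gradient under SMFCQ, and with it the classical envelope.

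**Corollary 7** *Under the hypotheses of Theorem 5, $V$ is Lipschitz near $s$ and Clarke regular at $s$, and*

$$\partial V(s)=\operatorname{co}\{L_2(a^*,s,\sigma(a^*))\mid a^*\in A^*(s)\}.$$

*If also $A^*(s)=\{a^*\}$, then $V$ is strictly differentiable at $s$, with $\nabla V(s)=L_2(a^*,s,\sigma(a^*))$. If all these hypotheses hold at each point of an open set of parameters, then $V$ is $C^1$ on that set.*

**Proof.** By Theorems 5 and 6, for every $x$,

$$\max_{\xi\in M}\xi\cdot x=V'(s;x)\le V^o(s;x)\le\max_{\xi\in M}\xi\cdot x.$$

So $V'(s;\cdot)=V^o(s;\cdot)$ and $\partial V(s)=\operatorname{co}M$. The remaining claims follow from (A3). ■

The optimal solution is unique, in particular, when $D(s)$ is convex and $f(\cdot,s)$ is strictly quasiconcave on it. This is the case treated in [13], Theorem 14.

# 5 APPENDIX: Terminology and Clarke Gradients

Let $\varphi$ be a real valued function on an open subset of $\mathbf{R}^N$. Its *Dini derivatives* $D_+\varphi(z;v)$ and $D^+\varphi(z;v)$ are the lower and upper limits of $(\varphi(z+tv)-\varphi(z))/t$ as $t\to0^+$. When they agree, their common value is the *directional derivative* $\varphi'(z;v)$.

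Now let $\varphi$ be locally Lipschitz. Its *Clarke derivative* and *Clarke gradient* are

$$\varphi^o(z;v)=\limsup_{z'\to z,\ t\to0^+}\frac{\varphi(z'+tv)-\varphi(z')}{t},\qquad\partial\varphi(z)=\{\zeta\mid\zeta\cdot v\le\varphi^o(z;v)\text{ for all }v\}.$$

It is *Clarke regular* at $z$ if $\varphi'(z;\cdot)$ exists and equals $\varphi^o(z;\cdot)$. It is *strictly differentiable* at $z$, with gradient $\zeta$, if the quotient defining $\varphi^o(z;v)$ converges to $\zeta\cdot v$ for every $v$.

The following facts from Clarke [5] are used only in Sections 4.3 and 4.4.

**(A1)** The set $\partial\varphi(z)$ is nonempty, convex and compact, and its support function is $\varphi^o(z;\cdot)$. The correspondence $\partial\varphi$ is locally bounded and has a closed graph. ([5], Propositions 2.1.2 and 2.1.5.)

**(A2)** Let $T$ be affine and let $\psi$ be $C^1$. If $w$ maximizes $\varphi\circ T+\psi$ over a compact convex subset $Q$ of its domain, then some $\zeta\in\partial\varphi(Tw)$ satisfies

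$$\zeta\cdot(Tw'-Tw)+\nabla\psi(w)\cdot(w'-w)\le0\quad\text{for all }w'\in Q.$$

(This is the first order condition of [5], Section 2.4, with the sum and chain rules of Section 2.3.)

**(A3)** If $\partial\varphi(z)=\{\zeta\}$, then $\varphi$ is strictly differentiable at $z$ with gradient $\zeta$. The function $\varphi$ is $C^1$ on an open set if and only if $\partial\varphi$ is a singleton at each of its points. ([5], Proposition 2.2.4 and its corollary.)

[^2]: This is the only reading under which the theorem holds, since the multiplier conditions of [13] involve $g$ and $h$ alone. For instance, maximize $a$ subject to $a-s\le0$ and to an unlisted restriction $a\in[-1,0]$. At $s=0$ the listed constraint satisfies SMFCQ with $\lambda=1$, so $L_2=1$. But $V(s)=\min\{s,0\}$ near zero, and $V'(0;1)=0$.
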